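\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\X{{\cal X}}
\def\F{{\cal F}}
\def\SS{{\cal S}}
\def\o{\omega}
\def\e{\varepsilon}
\def\w{\widehat}
\def\ww{\widetilde}
\def\Re{{\rm Re\,}}
\def\Im{{\rm Im\,}}
\def\mes{{\rm mes\,}}
\title{On linear predictability on non-convex cones\\ with single point spectrum degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The paper studies processes on $\R^d$ whose Fourier transforms vanish at a single point at the rate $\exp(-c|\o|^{-q})$. The process is not observed in a neighbourhood of a closed cone $E$, which need not be convex. Every such cone has a critical order $q(E)$, described by homogeneous plurisubharmonic functions. For $q>q(E)$, smooth averages of the process can be approximated by universal linear predictors; for $q<q(E)$, the observations do not determine the process. The critical order is finite if and only if $E$ contains no line. It is at most $C\delta^{-2}$, where $\delta$ is the distance between the directions of $E$ and $-E$ and $C$ is an absolute constant. The exponent $2$ is optimal for $d\ge2$. The same number $q(E)$ is the threshold for unique continuation from a point for functions with analytic wave front set in a line-free cone $E$. In contrast, if the interior of $E$ lies in no half-space, then a spectrum of arbitrarily small measure does not ensure predictability. The case $q=q(E)$ is left open.
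\end{abstract}

\section{Introduction}
This paper concerns prediction of a function of several variables on an unbounded region from its values elsewhere. The only information available is that its Fourier transform is very small near one frequency. The setting is pathwise, but the predictors apply to stationary random fields as well.

The closest known results are the following.
\begin{itemize}
\item On the line, a stationary process is determined by its past exactly when the Kolmogorov--Krein logarithmic integral of its spectral density diverges \cite{DM}. There are analogues for half-planes of a lattice \cite{HL}.
\item Dokuchaev \cite{D} showed that, on the line, a single spectral zero with the rate $\exp(-c|\o|^{-q})$, $q>1$, allows prediction of averages of the future. His predictors are linear, time invariant, and independent of the rest of the spectrum. For $q<1$, prediction is impossible.
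\item In $\R^d$, a function with an open spectral gap is determined by its values outside a closed convex cone containing no line (Shapiro \cite{Sh}). Lachi\`eze-Rey \cite{LR} deduced maximal rigidity on such cones for stationary random measures with a spectral gap. For an isolated deep zero of the spectral density, he obtained rigidity on bounded sets.
\item If a distribution vanishes on one side of a smooth hypersurface, then both normals belong to its analytic wave front set at each point where its support meets the hypersurface \cite[Theorem 8.5.6]{H1}. This microlocal form of Holmgren's theorem removes convexity from Shapiro's result, but it needs vanishing on an open set.
\item Boman \cite{Bo} replaced the open set by flatness along an analytic submanifold whose conormals avoid the analytic wave front set. When the submanifold is a point, this hypothesis means analyticity.
\end{itemize}

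The present paper determines the cones on which a zero of finite order $q$ at one point can ensure prediction. They are exactly the cones that contain no line. Such a cone may surround the observer: three sectors of opening $40^\circ$ placed symmetrically in the plane are an example. In that case the support lies in no half-space, and the Hardy space theory behind the Kolmogorov--Krein criterion does not apply.

The required order depends on the shape of the cone. We characterize it (Theorem \ref{T1}) and find its largest possible size, up to an absolute factor, in terms of the gap between the cone and its opposite (Theorem \ref{T2}). The argument can be localized. It then gives a version of the microlocal Holmgren theorem in which the open set is replaced by a single point, with the sharp order of vanishing (Theorem \ref{T3}).

On the line, a single point degeneracy is one of many ways to make the logarithmic integral diverge. For the three sectors above, the situation is different. A sufficiently deep zero at one point ensures prediction, while vanishing of the spectrum outside a set of arbitrarily small measure does not (Theorem \ref{T4}).

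Several of the tools are classical. The link between deep zeros and weighted polynomial approximation is well known; see \cite{HJ}, and \cite{dJ} for several variables. Phragm\'en--Lindel\"of conditions for plurisubharmonic functions were introduced by H\"ormander \cite{H3} for a different problem. Wave front sets without opposite directions also appear in the microlocal F. and M. Riesz theorem \cite{Br}. The iteration that proves Theorem \ref{T4} is modelled on constructions of Aleksandrov \cite{Al} and Wolff \cite{Wo}. The main new constructions are the two comparison functions in the proof of Theorem \ref{T2}.

Section \ref{sDef} gives the definitions, and Section \ref{sMain} states the results. Section \ref{sRob} treats noise. The proofs are in Section \ref{sProof}, and Section \ref{sCon} lists remaining questions.

\section{Definitions and background}\label{sDef}
We write $(\F x)(\o)=\int_{\R^d}e^{-i\o\cdot t}x(t)dt$, and denote the Schwartz space by $\SS$. Points of $\C^d$ are written as $z=t+is$, and $z^2=z_1^2+\dots+z_d^2$. The letters $C,c'$ denote positive constants that may change from line to line.

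A \emph{cone} is a closed set $E\subset\R^d$, not contained in $\{0\}$, that is invariant under positive dilations. Set
\[
\delta(E)=\min\{|a+b|:\ a,b\in E,\ |a|=|b|=1\},\qquad
E_\ell=\{t:\ {\rm dist}(t,E)\le\ell\}.
\]
We call $E$ \emph{line-free} if $E\cap(-E)=\{0\}$, that is, if $\delta(E)>0$. The unobserved region will be $E_\ell$ with $\ell>0$. It has positive measure even if $E$ is thin.

For $q,c>0$, let $h(\o)=h(\o,q,c)=\exp(c|\o|^{-q})$. As in \cite{D}, let $\X(q,c)$ be the class of $x\in L_2(\R^d)$ such that
\[
\|x\|_{\X(q,c)}=\mathop{\rm ess\,sup}_\o|(\F x)(\o)|\,h(\o)<+\infty .
\]
For $\kappa\in\SS$ and $m\ge0$, set
\[
\|\kappa\|_m=\sup_{\o\ne0}\,(1+|\o|)^m|(\F\kappa)(\o)|\,h(\o)^{-1}.
\]

\begin{definition}\label{d1}
Let $S\subset\R^d$ be closed.
\begin{itemize}
\item[(i)] The class $\X(q,c)$ is predictable on $S$ if its only element vanishing a.e. outside $S$ is zero.
\item[(ii)] The class $\X(q,c)$ is linearly predictable on $S$ in the weak sense if, for every $\kappa\in\SS$, there are kernels $\w\kappa_j\in\SS$ vanishing on $S$ such that $\|\kappa-\w\kappa_j\|_m\to0$ for all $m$.
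\end{itemize}
\end{definition}

To interpret (ii), put $y(t_0)=\int\kappa(t)x(t_0+t)dt$, and define $\w y_j$ in the same way with the kernel $\w\kappa_j$. The value $\w y_j(t_0)$ uses only the observations outside $t_0+S$. By Fourier inversion and Plancherel's theorem,
\begin{equation}\label{err}
\|y-\w y_j\|_{L_2}+\|y-\w y_j\|_{L_\infty}\le C\,\|\kappa-\w\kappa_j\|_{d+1}\,\|x\|_{\X(q,c)}.
\end{equation}
Thus one sequence of shift invariant predictors serves the whole class. In particular, (ii) implies (i).

The same kernels give mean square prediction for every centered stationary random field whose spectral measure $\mu$ satisfies $\int h^2(1+|\o|)^{-2m}d\mu<\infty$ for some $m$. Indeed, the mean square error is at most a constant times $\|\kappa-\w\kappa_j\|_m^2$.

We abbreviate ``plurisubharmonic'' to psh.

\begin{definition}\label{d2}
Let $0<\rho<1$. A $\rho$-barrier for a cone $E$ is a continuous psh function $u:\C^d\to\R$ such that $u(\lambda z)=\lambda^\rho u(z)$ for $\lambda>0$ and
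\[
u<0\ \text{ on }E\setminus\{0\},\qquad u>0\ \text{ on }\{z\neq0:\ |s|\ge|t|\}.
\]
Let $\rho(E)$ be the infimum of the $\rho$ for which a $\rho$-barrier exists, with $\rho(E)=1$ if there is none. The critical order of $E$ is
\[
q(E)=\frac{\rho(E)}{1-\rho(E)}\in[0,+\infty].
\]
\end{definition}

We use without comment the usual gluing of psh functions by a maximum. We also use the fact that a continuous function which is psh off a proper analytic set is psh.

\section{The main results}\label{sMain}
\begin{theorem}\label{T1}
Let $E\subset\R^d$ be a cone, and let $c,\ell>0$.
\begin{itemize}
\item[(i)] If $q>q(E)$, then $\X(q,c)$ is linearly predictable on $E_\ell$ in the weak sense.
\item[(ii)] If $0<q<q(E)$, then $\X(q,c)$ is not predictable on $E_\ell$. It contains a non-zero real function vanishing outside $E_\ell$.
\end{itemize}
\end{theorem}

The next theorem translates this criterion into geometry. For odd $N\ge3$, let $E^{(N)}$ be the planar cone given in polar coordinates by $\cos N\theta\ge1/2$. It consists of $N$ sectors, and $\delta(E^{(N)})=2\sin(\pi/(6N))$. We also regard it as a cone in $\R^d$ for $d\ge2$.

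\begin{theorem}\label{T2}
Let $E\subset\R^d$ be a cone.
\begin{itemize}
\item[(i)] We have $q(E)\ge1$. If $E$ contains a line, then $q(E)=+\infty$. If $E\setminus\{0\}$ lies in an open half-space bounded by a hyperplane through $0$, then $q(E)=1$.
\item[(ii)] If $E$ is line-free, then $q(E)\le10^{10}\,\delta(E)^{-2}$.
\item[(iii)] There is an absolute constant $c_0>0$ such that $q(E^{(N)})\ge c_0\,\delta(E^{(N)})^{-2}$ for all odd $N\ge3$.
\end{itemize}
\end{theorem}

For $d=1$ and $E=[0,+\infty)$, this recovers the range $q>1$ of \cite{D}. The constant in (ii) is not optimized; its merit is that it does not depend on $d$.

In the following local statement, $WF_A$ is the analytic wave front set \cite[Section 8.4]{H1}.

\begin{theorem}\label{T3}
Let $E\subset\R^d$ be a line-free cone, and let $c>0$. Let $F$ be a measurable function near $0\in\R^d$ such that
\[
|F(\o)|\le C\exp(-c|\o|^{-q}),\qquad \{t:\ (0,t)\in WF_A(F)\}\subset E .
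\]
If $q>q(E)$, then $F=0$ a.e. near $0$. For every $q\in(0,q(E))$, there is such an $F$ that vanishes in no neighbourhood of $0$.
\end{theorem}

The last theorem shows that no condition on the measure of the spectrum can replace the degeneracy at a point.

\begin{theorem}\label{T4}
Suppose that the interior of a cone $E$ contains non-zero vectors $e_1,\dots,e_n$ with $e_1+\dots+e_n=0$. Then, for every $\e>0$, there is a non-zero real $x\in L_2(\R^d)$ that vanishes outside $E$ and satisfies $\mes\{\o:\ (\F x)(\o)\ne0\}<\e$.
\end{theorem}

The hypothesis holds if the interior of $E$ lies in no half-space bounded by a hyperplane through $0$. In particular, it holds for the planar cones $E^{(N)}$, although their critical orders are finite. No such $x$ exists when $E$ lies in a half-space, since $\F x$ then belongs to a Hardy space on almost every line of a parallel family.

\section{On robustness with respect to noise contamination}\label{sRob}
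Suppose that $x+\eta$ is observed instead of $x\in\X(q,c)$, where $\|\eta\|_{L_\infty}\le\nu$. No spectral condition is imposed on the noise $\eta$.

\begin{proposition}\label{P1}
Let $q>q(E)$, $c,\ell>0$, and $\F\kappa\in C_0^\infty(\R^d)$. There are $C,\gamma>0$ such that, for every sufficiently small $\nu>0$, some kernel $\w\kappa\in\SS$ vanishing on $E_\ell$ gives
\[
\|y-\w y\|_{L_\infty}\le C\,(1+\|x\|_{\X(q,c)})\,(\log(1/\nu))^{-1/\gamma}.
\]
Here $y$ is computed from $x$, and $\w y$ from $x+\eta$.
\end{proposition}

Indeed, the proof of Theorem \ref{T1}(i) gives kernels $\w\kappa_R$ such that, for some $\gamma\ge1$ and all large $R$,
\begin{equation}\label{rate}
\|\kappa-\w\kappa_R\|_m\le C_m/R,\qquad \|\w\kappa_R\|_{L_1}\le C\exp(R^\gamma).
\end{equation}
By (\ref{err}), the error is at most $C\|x\|_{\X(q,c)}/R+C\nu\exp(R^\gamma)$. It remains to take $R^\gamma=\frac12\log(1/\nu)$.

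\section{Proofs}\label{sProof}
We begin with three lemmas. In all of them, $E$ is a cone with a $\rho$-barrier $u$.

\begin{lemma}\label{L1}
There is a continuous psh function $w$, positively homogeneous of degree $\rho$, such that $w<0$ on $E\setminus\{0\}$ and
\[
w(z)\ge10|s||z|^{\rho-1}-|z|^\rho/8,\qquad z\ne0 .
\]
\end{lemma}

{\it Proof.} By compactness, $u>0$ on $\{z\ne0:|s|\ge\theta|t|\}$ for some $\theta\in(0,1)$. The map $\Phi(z)=(z^2)^{(\rho-1)/2}z$ is holomorphic on $\{|s|<|t|\}$, so $|\Im\Phi|$ is psh there.

If $\Phi(z)$ is real, then $\Phi(z)^2=(z^2)^\rho$ is real, so $z^2>0$ and $z$ is real. At real points, $\Phi$ is real and its differential is invertible. Hence $|\Im\Phi|\ge c'|s||z|^{\rho-1}$ for $|s|\le\theta|t|$.

Choose $A$ so that $Au>|\Im\Phi|$ when $|s|=\theta|t|\neq0$. Let $v=\max(Au,|\Im\Phi|)$ for $|s|\le\theta|t|$, and let $v=Au$ elsewhere. Then $v$ is continuous and psh, $v=0$ on $E$, and $v\ge c'|s||z|^{\rho-1}$ everywhere. Take $w=A_1v+\e u$ with large $A_1$ and small $\e>0$. $\Box$

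\medskip
The next lemma approximates functions on $E$ by entire functions of order $\rho<1$.

\begin{lemma}\label{L2}
There are a cone $E'$ containing $E\setminus\{0\}$ in its interior and a constant $B$ with the following property. Let $a>0$, let $R\ge R_0(a)$, and let $k$ be entire with $|k(z)|\le e^{a|s|}$. Put $g(z)=k(z)e^{-az^2/R}$. Then there is an entire function $G$ such that
\begin{align}
|G(z)|&\le\exp\bigl(C_aR(1+|z|^\rho)\bigr), && z\in\C^d,\label{G1}\\
|G(z)-g(z)|&\le\exp\bigl(-aR/3+BaR^{1-\rho}|z|^\rho\bigr), && |s|\le1+|t|/4,\label{G2}\\
|G(z)-g(z)|&\le\exp\bigl(-aR/3-|t|^\rho\bigr), && t\in E',\ |s|\le1.\label{G3}
\end{align}
\end{lemma}

{\it Proof.} Let $\chi$ be a smooth cutoff equal to $1$ for $|z|\le R$ and to $0$ for $|z|\ge2R$, with $|\nabla\chi|\le C/R$. Put $\phi=aR^{1-\rho}w$. For $R\le|z|\le2R$, we have
\[
\log|g|\le a|s|+a(2|s|^2-|z|^2)/R\le5a|s|-aR,\qquad \phi\ge5a|s|-aR/4 .
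\]
By H\"ormander's theorem \cite[Theorem 4.4.2]{H2}, the equation $\bar\partial v=g\,\bar\partial\chi$ has a solution with
\[
\int_{\C^d}|v|^2e^{-2\phi}(1+|z|^2)^{-2}\le\int_{\C^d}|g\,\bar\partial\chi|^2e^{-2\phi}\le e^{-aR}
\]
for large $R$. The function $G=\chi g-v$ is entire. The mean value inequality on unit balls gives (\ref{G1}).

Let $|s|\le1+|t|/4$. For large $R$, every $\zeta$ with $|\zeta-z|\le1$ and $|\zeta|\ge R$ satisfies $|\Im\zeta|\le|\zeta|/4$. For such $\zeta$ we have $\Re\zeta^2\ge\frac78|\zeta|^2$, so $|g(\zeta)|\le e^{-5a|\zeta|/8}$. Applying the mean value inequality to $G-g=(\chi-1)g-v$, we obtain
\[
|G(z)-g(z)|\le C_ae^{-aR/2}\Bigl[e^{-a|z|/8}+(1+|z|)^2\exp\Bigl(aR^{1-\rho}\max_{|\zeta-z|\le1}w(\zeta)\Bigr)\Bigr].
\]
The maximum is always at most $C(1+|z|^\rho)$, which gives (\ref{G2}).

Choose $E'$ so that $w<0$ on $E'\setminus\{0\}$. By continuity and homogeneity, the maximum is at most $C-c'|t|^\rho$ for $t\in E'$ and $|s|\le1$. This gives (\ref{G3}). $\Box$

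\begin{lemma}\label{L3}
Let $q>\rho/(1-\rho)$ and $c>0$. There is $\gamma\ge1$ with the following property. Fix $a$ and $m$, let $R$ be large, and let $G$ satisfy (\ref{G1}). Then, for $0<\sigma\le R^{-\gamma}$, the function $G_\sigma(z)=G(z)e^{-\sigma z^2}$ satisfies
\[
\|G_\sigma\|_m\le\sigma,\qquad\|G_\sigma\|_{L_1(\R^d)}\le e^{1/\sigma}.
\]
\end{lemma}

{\it Proof.} The assumption on $q$ means that $\rho/(2-\rho)<q/(q+2)$. Choose $\gamma\ge1$ so that $\beta=(\rho+2/\gamma)/(2-\rho)<q/(q+2)$. Since $R\le\sigma^{-1/\gamma}$, Young's inequality and (\ref{G1}) give
\[
|G(z)|\le\exp\bigl(C\sigma^{-\beta}+\sigma|z|^2/2\bigr).
\]
This proves the $L_1$ bound, because $\beta<1$. Moving the Fourier integral to the plane $s=-\o/(2\sigma)$ gives
\[
|(\F G_\sigma)(\o)|\le\exp\bigl(C\sigma^{-\beta}-|\o|^2/(8\sigma)\bigr).
\]
Finally, $(1+|\o|)^m\le C_me^{|\o|^2/(16\sigma)}$ and $|\o|^2/(16\sigma)+c|\o|^{-q}\ge c'\sigma^{-q/(q+2)}$. Hence $\|G_\sigma\|_m\le C_m\exp(C\sigma^{-\beta}-c'\sigma^{-q/(q+2)})\le\sigma$ for large $R$. $\Box$

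\medskip
{\it Proof of Theorem \ref{T1}(i).} Choose a $\rho$-barrier with $\rho/(1-\rho)<q$. The seminorms $\|\cdot\|_m$ are continuous on $\SS$. By density and a diagonal argument, it suffices to treat $\kappa$ with $\F\kappa\in C_0^\infty$. After normalization, $\kappa$ is entire and $|\kappa(z)|\le e^{a|s|}$ for some $a$.

Apply Lemma \ref{L2} with $k=\kappa$, and put $\sigma=R^{-\gamma}$. Let $\psi$ be a smooth function with bounded derivatives, equal to $1$ on $E_\ell$ and supported in $E_{\ell+1}$. The predicting kernel is
\[
\w\kappa_R=(1-\psi)(\kappa-G_\sigma).
\]
It belongs to $\SS$ and vanishes on $E_\ell$. We have
\[
\kappa-\w\kappa_R=G_\sigma+\psi\kappa\bigl(1-e^{-(a/R+\sigma)|t|^2}\bigr)+\psi\,(g-G)e^{-\sigma|t|^2}.
\]
The first term is controlled by Lemma \ref{L3}. The second is $O(1/R)$ in every Schwartz seminorm.

The set $E_{\ell+2}\setminus E'$ is bounded. Hence (\ref{G2}) and (\ref{G3}) give $|G-g|\le Ce^{-aR/4-|t|^\rho}$ for $t\in E_{\ell+2}$ and $|s|\le1$. By Cauchy's estimates, the third term is $O(e^{-aR/4})$ in every Schwartz seminorm. Together with the $L_1$ bound of Lemma \ref{L3}, this proves (\ref{rate}) and statement (i). $\Box$

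\medskip
{\it Proof of Theorem \ref{T1}(ii).} Choose $\rho<\rho'<\rho(E)$ with $q<\rho/(1-\rho)$. We claim that there is a non-zero complex measure $\mu$ on $E$ such that
\begin{equation}\label{mu}
\int e^{|t|^\rho}d|\mu|<\infty,\qquad\int P\,d\mu=0\ \text{ for all polynomials }P.
\end{equation}
Given the claim, we may take $\mu$ real. Taylor's formula gives, for every $n\ge1$,
\[
|(\F\mu)(\o)|\le\frac{|\o|^n}{n!}\int|t|^nd|\mu|\le C\bigl(C|\o|\,n^{(1-\rho)/\rho}\bigr)^n .
\]
Optimizing in $n$ yields $|(\F\mu)(\o)|\le C\exp(-c'|\o|^{-\rho/(1-\rho)})$. The convolution of $\mu$ with a non-zero real smooth function supported in $\{|t|\le\ell\}$ is then the required process.

Suppose that the claim is false. Let ${\cal P}$ be the set of polynomials with $|P(t)|\le e^{2|t|^\rho}$ on $E$. Then
\begin{equation}\label{unb}
\sup_{P\in{\cal P}}|P(z)|=+\infty\qquad\text{for every }z\notin\R^d.
\end{equation}
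Indeed, otherwise the Hahn--Banach and Riesz theorems give a measure $\mu_0$ on $E$ with $\int e^{2|t|^\rho}d|\mu_0|<\infty$ and $P(z)=\int P\,d\mu_0$ for all polynomials $P$. If $z_j\notin\R$, then $(t_j-z_j)\mu_0$ is non-zero and satisfies (\ref{mu}).

Fix a small $r>0$ and a large $A\ge5$. The compact set $\Sigma=\{r\le|z|\le2r,\ \Re z^2\le|z|^2/2\}$ has no real points. By (\ref{unb}), there are finitely many $P_j\in{\cal P}$ such that $p=\max_j\log^+|P_j|\ge A$ on $\Sigma$. Define
\[
v=\max\bigl(p-1,\ -3r^{-2}\Re z^2\bigr)\ \text{ for }|z|\le r,\qquad v=p-1\ \text{ for }|z|>r.
\]
On the sphere $|z|=r$, the first entry of the maximum is strictly larger. So $v$ is continuous and psh. Since $p(0)=0$, we have $v=O(|z|^2)$ near $0$. Also, $v$ grows at most logarithmically. Therefore
\[
u(z)=\int_0^\infty v(\lambda z)\lambda^{-\rho'-1}d\lambda
\]
is continuous, psh, and positively homogeneous of degree $\rho'$.

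Let $t\in E$ and $|t|=1$. Then $v(\lambda t)\le0$ for $\lambda\le r$, provided that $2r^\rho\le1$, and $v(\lambda t)\le2\lambda^\rho-1$ for $\lambda>r$. Hence
\[
u(t)\le\frac{2r^{\rho-\rho'}}{\rho'-\rho}-\frac{r^{-\rho'}}{\rho'}<0
\]
for small $r$.

Let $|z|=1$ and $\Re z^2\le0$. Then $v(\lambda z)$ is at least $0$, $A-1$ and $-1$ for $\lambda$ in $(0,r)$, $(r,2r)$ and $(2r,\infty)$, respectively. Hence $u(z)>0$ for large $A$. Thus $u$ is a $\rho'$-barrier, which contradicts $\rho'<\rho(E)$. $\Box$

\medskip
{\it Proof of Theorem \ref{T2}(i).} Let $u$ be a $\rho$-barrier, and let $e\in E\setminus\{0\}$. The function $\zeta\mapsto u(\zeta e)$ is subharmonic, is $O(|\zeta|^\rho)$, is non-positive for $\zeta\ge0$, and is positive at $\zeta=i$. The Phragm\'en--Lindel\"of principle in the slit plane gives $\rho\ge1/2$. If also $-e\in E$, the same principle in the upper half-plane excludes every $\rho<1$.

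In the half-space case, choose a basis $e_1,\dots,e_d$ with $e_j\cdot t>0$ on $E\setminus\{0\}$. For $1/2<\rho<1$, the function $f(\zeta)=|\zeta|^\rho\cos\rho(\pi-|\arg\zeta|)$ is subharmonic in $\C$ and negative for $\zeta>0$. It is positive for $|\arg\zeta|>\pi-\pi/(2\rho)$, and this angle tends to $0$ as $\rho\to1/2$. Hence $\max_jf(e_j\cdot z)$ is a $\rho$-barrier for all $\rho>1/2$ close to $1/2$. $\Box$

\medskip
{\it Proof of Theorem \ref{T2}(ii).} By (i), we may assume that $d\ge2$. Put
\[
\delta=\delta(E),\qquad\eta=\delta/100\le1/50,\qquad\lambda=10^{-5}\eta^2,\qquad\rho=1-\lambda/10 .
\]
It suffices to construct a $\rho$-barrier, since $\rho/(1-\rho)<10^{10}\delta^{-2}$.

{\it Step 1: an odd function.} Let $A=\{t\in E:|t|=1\}$ and $f(t)=(1-{\rm dist}(t,A)/\delta)_+$. Then $f=1$ on $A$ and $f=0$ on $-A$. With $\e=\delta^2/4$, consider the Lasry--Lions regularization \cite{LL}
\[
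\ww f(t)=\sup_{t'}\inf_{t''}\Bigl[f(t'')+\frac{|t''-t'|^2}{4\e}-\frac{|t-t'|^2}{2\e}\Bigr].
\]
It is $\delta^{-1}$-Lipschitz, its gradient is $\e^{-1}$-Lipschitz, and $(f-1/4)_+\le\ww f\le f$. Mollifying $\ww f(t)-\ww f(-t)$, we obtain a smooth odd function $g$ on $\R^d$ with
\[
|g|\le1,\qquad g\ge1/2\text{ on }A,\qquad|\nabla g|\le2/\delta,\qquad\|D^2g\|\le8/\delta^2 .
\]

{\it Step 2: coordinates.} For $z^2\ne0$, choose $r=\sqrt{z^2}$ with $\varphi=\arg r\in[0,\pi]$. Set
\[
p=|r|^\rho e^{i\rho(\varphi-\pi/2)},\qquad z/r=\alpha+i\beta,\qquad|\beta|=\sinh\tau .
\]
Here $\alpha,\beta\in\R^d$ are orthogonal, $|\alpha|=\cosh\tau$, and $\Re p>0$. The functions $p$ and $z/r$ are holomorphic off the cut $\{z^2\ge0\}$. When $z^2>0$, both roots are allowed. Changing the root replaces $(p,\alpha,\beta)$ by $(\bar p,-\alpha,-\beta)$.

Let $L(z)=\max|z\cdot(e+ie')|$, the maximum being over orthonormal pairs $e,e'\in\R^d$. This is the Lie norm. Rotating a pair in its plane multiplies $e+ie'$ by a unimodular number. Hence
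\[
L(z)=|r|\max(\alpha\cdot e-\beta\cdot e')=|r|e^\tau .
\]
Therefore $\tau=\log L-\frac12\log|z^2|$ is psh on $\{z^2\ne0\}$.

{\it Step 3: the inner function.} For $|\beta|\le3\eta$, put
\[
U=\Re p+\lambda\Bigl(g(\alpha)\,\Im p+\tfrac14|p|\,e^{|\beta|^2/\eta^2}\Bigr).
\]
This does not depend on the choice of the root, because $g$ is odd.

Regard $\log p$ and $\alpha+i\beta$ as independent complex variables. We evaluate Levi forms on a vector $(v_0,v)\in\C\times\C^d$. Let $\phi=\log|p|+|\beta|^2/\eta^2$. The Levi form of $\frac14e^\phi$ equals $\frac14e^\phi Q\ge\frac14|p|Q$, where
\[
Q=\Bigl|\frac{v_0}2-\frac{i\beta\cdot v}{\eta^2}\Bigr|^2+\frac{|v|^2}{2\eta^2}.
\]
We have $|v|\le\eta\sqrt{2Q}$. Since $|\beta|\le3\eta$, also $|v_0|\le2(1+3\sqrt2)\sqrt Q\le11\sqrt Q$. Hence the Levi form of $g(\alpha)\Im p$ has modulus at most
\[
|p|\bigl(2|v|^2/\delta^2+|v_0||v|/\delta\bigr)\le0.16\,|p|Q .
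\]
So $U$ is psh off the cut.

Near a point with $z^2>0$, let $r$ be the local root with $\varphi$ near $0$. The formula for $U$, continued along the roots $r$ and $-r$, gives two psh functions $U_1$ and $U_2$. Their difference is
\[
U_1-U_2=2|p|\sin(\rho\varphi)\,\bigl[\sin(\pi\rho/2)+\lambda g(\alpha)\cos(\pi\rho/2)\bigr],
\]
which has the sign of $\varphi$. Thus $U=\max(U_1,U_2)$ there, and $U$ is psh on $\{z^2\neq0,\ |\beta|<3\eta\}$.

{\it Step 4: the outer function.} Let $\sinh\tau_0=2\eta$ and $m=\rho(\tau-\tau_0)_+$. Put
\[
V=\bigl((\Re p)^2+|p|^2\sinh^2m\bigr)^{1/2}=\tfrac12|pe^m+\bar pe^{-m}| .
\]
Take a closed disc in a complex line that avoids the cut. Let $\Re\mu\ge m$ be the harmonic extension of the boundary values of $m$, with $\mu$ holomorphic. Replacing $m$ by $\Re\mu$ does not decrease $V$ and keeps its boundary values. The new function is $\frac12|pe^\mu+\overline{pe^{-\mu}}|$, which is subharmonic. Hence $V$ is psh off the cut.

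Near a point with $z^2>0$, the function $V$ is the maximum of its two continuations, because the same holds for $\Re p>0$. On $\{z^2=0\}$, it extends continuously by the value $\frac12e^{-\rho\tau_0}L^\rho$. So $V$ is psh on $\C^d$.

{\it Step 5: gluing.} When $|\beta|=2\eta$, we have $V=\Re p$ and $U-\Re p\ge\lambda|p|(e^4/4-1)>0$. When $|\beta|=3\eta$, we have $m\ge\eta/2$, and so
\[
V-\Re p\ge\frac{|p|\sinh^2m}{1+\cosh m}\ge\frac{\eta^2}8|p|>\lambda\Bigl(1+\frac{e^9}4\Bigr)|p|\ge U-\Re p .
\]
Let $u=U$ for $|\beta|\le2\eta$, let $u=\max(U,V)$ for $2\eta\le|\beta|\le3\eta$, and let $u=V$ elsewhere. Then $u$ is continuous, psh, and positively homogeneous of degree $\rho$.

For $t\in A$, we take $r=1$ and obtain
\[
u(t)=\cos\frac{\pi\rho}2+\lambda\Bigl(\frac14-g(t)\sin\frac{\pi\rho}2\Bigr)\le\frac{\pi\lambda}{20}-\frac\lambda5<0 .
\]
If $\Re z^2\le0$ and $z^2\ne0$, then $\Re p\ge|p|/\sqrt2$, so both $U$ and $V$ are positive. If $z^2=0$ and $z\neq0$, then $u=V>0$. Thus $u$ is a $\rho$-barrier. $\Box$

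\medskip
{\it Proof of Theorem \ref{T2}(iii).} A barrier restricts to a barrier on $\C^2$, so we may assume that $d=2$. Let $E=E^{(N)}$. We show that, for an absolute constant $C_0$,
\begin{equation}\label{cond}
\rho\in(0,1),\quad\sin(\pi\rho)\sin(\pi\rho/2)>C_0N^{-2}\quad\Longrightarrow\quad\rho(E)\ge\rho .
\end{equation}
This gives $1-\rho(E)\le CN^{-2}$ for large $N$. For the remaining $N$, we use $q(E)\ge1$.

{\it Step 1: a comparison function.} Let ${\cal G}$ be the Green function of $\C\setminus[1/2,1]$ with pole at infinity, extended by zero. Put $M(\theta)=N^{-1}{\cal G}(\cos N\theta)$ for $\theta\in\C$. This function vanishes exactly at the real angles belonging to $E$. Elsewhere it is positive and harmonic. Since ${\cal G}(w)=\log(8|w|)+O(1/|w|)$, we have
\begin{equation}\label{Mas}
M(\theta)=|\Im\theta|+N^{-1}\log4+O(e^{-N|\Im\theta|}),\qquad|\Im\theta|\to\infty .
\end{equation}

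Each $z$ with $z^2\ne0$ can be written as $r(\cos\theta,\sin\theta)$ in two ways, $(r,\theta)$ and $(-r,\theta+\pi)$. For $\varphi=\arg r\in[-3\pi/4,3\pi/4]$, put
\[
\ww W(r,\theta)=|r|^\rho\bigl(\sin^2\rho\varphi+\sinh^2\rho M\bigr)^{1/2}
=\tfrac12\bigl|r^\rho e^{\rho M}-\overline{r^\rho}\,e^{-\rho M}\bigr| .
\]
Let $W(z)$ be the minimum of $\ww W$ over the representations of $z$ with $|\varphi|\le3\pi/4$.

As $N$ is odd, $M(\theta+\pi)=N^{-1}{\cal G}(-w)$, where $w=\cos N\theta$. We have
\[
|{\cal G}(w)-{\cal G}(-w)|\le C/(1+|w|),\qquad {\cal G}(\pm w)\le C+\log(1+|w|).
\]
Use $\sinh^2a-\sinh^2b=\sinh(a+b)\sinh(a-b)$, the bound $\sinh a\le ae^a$ for $a\ge0$, and $N\ge3$. This gives
\[
|\sinh^2\rho M(\theta)-\sinh^2\rho M(\theta+\pi)|\le\frac{C\log(2+|w|)}{N^2(1+|w|)^{1-2/N}}\le\frac{C_0}{N^2}.
\]
On the other hand, $\sin^2(3\pi\rho/4)-\sin^2(\pi\rho/4)=\sin(\pi\rho)\sin(\pi\rho/2)$. Under the hypothesis of (\ref{cond}), a representation with $|\varphi|=3\pi/4$ therefore never attains the minimum.

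It follows that $W$ is continuous on $\{z^2\neq0\}$. By (\ref{Mas}), it extends continuously to $\{z^2=0\}$ as a positive multiple of $\max|z_1\pm iz_2|^\rho$. It is positively homogeneous of degree $\rho$, and its zero set is exactly $E$.

{\it Step 2: discs.} Fix $\gamma\in(0,1)$ and $z_0\notin E$. We find an analytic disc centered at $z_0$ such that the mean of $W^\gamma$ over its boundary is less than $W(z_0)^\gamma$.

First let $z_0^2\ne0$, and let $(r_0,\theta_0)$ attain the minimum. Since $W\le\ww W$ nearby and $a\mapsto a^\gamma$ is strictly concave, it suffices to find a small disc on which $\ww W$ is harmonic and non-constant.

If $M(\theta_0)=0$, then $\arg r_0\ne0$. We fix $\theta$ and vary $r$. Along this disc, $\ww W=|\Im r^\rho|$ is harmonic and non-constant.

If $M(\theta_0)>0$, write $\rho M=\Re\mu$ locally, with $\mu$ holomorphic and non-constant. Then $\ww W=\frac12|a-\bar b|$, where $a=r^\rho e^\mu$ and $b=r^\rho e^{-\mu}$. Let $a_0,b_0$ be the values at $(r_0,\theta_0)$, and let $\Delta=a_0-\bar b_0\ne0$. Let $n$ be the multiplicity of $\mu$ at $\theta_0$. The equations
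\[
a=a_0+\zeta^n\Delta,\qquad b=b_0-\zeta^n\bar\Delta
\]
determine $r^\rho$ and $\mu$ as holomorphic functions of $\zeta^n$ for small $\zeta$. Hence they can be solved with $(r,\theta)$ holomorphic in $\zeta$. Along this disc, $\ww W=\frac12|\Delta|(1+2\Re\zeta^n)$.

Now let $z_0^2=0$. By symmetry, assume that $z_1-iz_2=0$ at $z_0$. Keep $a=z_1+iz_2\neq0$ fixed, and let $z_1-iz_2=\zeta$. Then $r^2=a\zeta$ and $e^{-2|\Im\theta|}=|\zeta/a|$. Use the representation with $2\varphi=\arg(a\zeta)\in(-\pi,\pi]$. By (\ref{Mas}) and $N\ge3$,
\[
W\le W(z_0)\bigl(1-c'|\zeta|^\rho\cos2\rho\varphi+o(|\zeta|^\rho)\bigr).
\]
The mean of $\cos2\rho\varphi$ over a circle is $\sin(\pi\rho)/(\pi\rho)>0$. So a small disc has the required property.

{\it Step 3: conclusion.} Suppose that $u$ is a $\gamma\rho$-barrier for some $\gamma\in(0,1)$. On the unit sphere, $u$ is negative near $E$ and positive somewhere. Hence $u/W^\gamma$ attains a positive maximum $A$ at some $z_0\notin E$. By homogeneity, $u\le AW^\gamma$ on $\C^2$, with equality at $z_0$. The disc from Step 2 then violates the sub-mean value inequality for $u$. This proves (\ref{cond}). $\Box$

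\medskip
{\it Proof of Theorem \ref{T3}.} Let $q>q(E)$. Choose a $\rho$-barrier with $\rho/(1-\rho)<q$, and take $E'$ from Lemma \ref{L2}. Let $\Gamma$ be the closure of $\R^d\setminus E'$. For small $r>0$, the set $WF_A(F)$ does not meet $\{|\o|\le2r\}\times\Gamma$, and the bound on $F$ holds for $|\o|\le3r$. Redefine $F$ as $0$ for $|\o|>3r$.

By \cite[Theorem 1.4.2 and Lemma 8.4.4]{H1}, there are smooth cutoffs $0\le\chi_n\le1$, equal to $1$ for $|\o|\le r$ and supported in $\{|\o|\le2r\}$, such that
\[
|\partial^\alpha\chi_n|\le(Cn)^{|\alpha|}\ \text{ for }|\alpha|\le n,\qquad
|\F(\chi_nF)(t)|\le C(Cn/|t|)^n\ \text{ for }t\in\Gamma .
\]
For $H\in\SS$, put $\Lambda(H)=\int(\F F)H\,dt=\int F\,(\F H)\,d\o$. Let $\Omega=\{z:|s|\le|t|/4\}$. We claim that, for some $\e>0$ and all entire $H$ with restriction in $\SS$,
\begin{equation}\label{Lam}
|\Lambda(H)|\le C\int_{E'}|H|\,dt+C\sup_{z\in\Omega}|H(z)|e^{-\e|z|}.
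\end{equation}

For a large $A$, put $\Theta_j(t)=\chi_{2^j}(2^{-j}rt/A)$. Let $\psi_0=\Theta_0$, and let $\psi_j=\Theta_j-\Theta_{j-1}$ for $j\ge1$. Then $\sum\psi_j=1$, and $\Lambda(\psi_0H)$ is bounded by the last term of (\ref{Lam}).

Let $j\ge1$ and $n=2^{j-1}$. The function $\psi_j$ is supported in $\{An\le|t|\le4An\}$. Its derivatives of order $l\le n$ are at most $2(C/A)^l$. Let $M_j$ be the supremum of $|H|$ on $\Omega\cap\{|z|\le5An\}$. Cauchy's estimates on discs of radius $An/5$ give $|\partial_k^lH|\le(5/A)^lM_j$ on the support of $\psi_j$, for $l\le n$. Integrating by parts $n$ times, we obtain
\[
|\F(\psi_jH)(\o)|\le C(An)^d(C/A)^nM_j,\qquad|\o|\ge r,
\]
with $C$ independent of $A$. Now write
\[
\Lambda(\psi_jH)=\int\F(\chi_nF)\,\psi_jH\,dt+\int(1-\chi_n)F\,\F(\psi_jH)\,d\o .
\]
In the first integral, $|\F(\chi_nF)|$ is at most $\|F\|_{L_1}$ on $E'$, and at most $C(C/A)^n$ on $\Gamma\cap{\rm supp\,}\psi_j$. For a fixed large $A$, it follows that
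\[
|\Lambda(\psi_jH)|\le C\int_{E'}|\psi_jH|\,dt+Ce^{-n}M_j .
\]
Summation over $j$ gives (\ref{Lam}) with $\e=1/(10A)$.

Choose $a>0$ so small that $Ba\,v^\rho-\e v\le a/6$ for all $v\ge0$. This is possible because the supremum of the left side is $O(a^{1/(1-\rho)})$. Apply Lemma \ref{L2} with $k(z)=e^{i\xi\cdot z}$, where $\xi\in\R^d$ and $|\xi|\le a$. Insert $H=(G-g)e^{-\sigma z^2}$ into (\ref{Lam}). Since $|e^{-\sigma z^2}|\le1$ on $\Omega$, estimates (\ref{G2}) and (\ref{G3}) give $|\Lambda(H)|\le Ce^{-aR/6}$, uniformly in $\sigma$ and $\xi$.

By Lemma \ref{L3} and the bound on $F$, we have $\Lambda(G_\sigma)\to0$ as $\sigma\to0$. Therefore $|\Lambda(g)|\le Ce^{-aR/6}$. But $(2\pi)^{-d}\Lambda(g)$ is the value at $\xi$ of the convolution of $F$ with a Gaussian approximate identity. Letting $R\to\infty$, we obtain $F=0$ a.e. on $\{|\xi|\le a\}$.

Now let $0<q<q(E)$. Take $x$ from Theorem \ref{T1}(ii), and let $F=\F^{-1}x$. By \cite[Lemma 8.4.17]{H1}, the directions of $WF_A(F)$ lie in the limit cone at infinity of the support of $\F F$. This limit cone is contained in $E$. If $F$ vanished near $0$, then $x$ would belong to $\X(q',c)$ for every $q'$. Theorems \ref{T1}(i) and \ref{T2}(ii) would then give $x=0$. $\Box$

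\medskip
{\it Proof of Theorem \ref{T4}.} Let ${\bf M}$ denote the mean value of an almost periodic function. Put $Q(\o)=\sum_je^{-i\o\cdot e_j}$ and $\phi=-Q/(2n)$. All the means ${\bf M}Q^k$ are non-negative, and ${\bf M}Q^n\ge1$. Hence
\[
{\bf M}\log|1+\phi|=-\sum_{k\ge1}\frac{{\bf M}Q^k}{k(2n)^k}<0 .
\]
So ${\bf M}|1+\phi|^p=1-\theta$ for some $p\in(0,1)$ and $\theta>0$. Define
\[
b(w)=\min(|w|^p,1),\qquad J(X)=\int b(X)\,d\o,\qquad D(X)=\int_{\{|X|<1\}}|X|^pd\o .
\]
Let ${\cal A}$ be the set of Fourier transforms of smooth functions with compact support in the interior of $E$.

We claim that, for every non-zero $X\in{\cal A}$, there is $Y\in{\cal A}$ such that
\begin{equation}\label{step}
J(X+Y)\le J(X)-\theta D(X)/2,\qquad\|Y\|_{L_2}^2\le D(X),
\end{equation}
and $\F^{-1}Y$ vanishes on any prescribed ball.

Note that $D(X)>0$. Let $v_k$ be the convolutions of the indicator of $\{|X|<1\}$ with the dilates of a non-negative Schwartz function that has integral $1$ and compact spectrum. Then $0\le v_k\le1$, and $v_k$ tends a.e. to this indicator. Put
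\[
Y(\o)=X(\o)v_k(\o)\phi(\lambda\o).
\]
The support of $\F^{-1}Y$ lies within a bounded distance of the points $\lambda e_j$. So, for large $\lambda$, we have $Y\in{\cal A}$ and the support condition holds.

As $\lambda\to\infty$, averaging of the rapidly oscillating factor gives
\[
J(X+Y)\to\int{\bf M}\bigl[b\bigl(X(\o)(1+v_k(\o)\phi(\cdot))\bigr)\bigr]d\o .
\]
By dominated convergence, the right side tends, as $k\to\infty$, to a limit that is at most $J(X)-\theta D(X)$. Also, $\|Y\|_{L_2}^2\le\frac14\int|X|^2v_k^2$, and the limit of this bound is at most $D(X)/4$. This proves (\ref{step}).

Start from a non-zero $X_0\in{\cal A}$, multiplied by a small constant so that $J(X_0)<\e/2$. Iterate (\ref{step}), keeping the supports of the inverse transforms of $X_0$ and of all increments disjoint. The resulting sequence satisfies $\sum_jD(X_j)<\infty$. By orthogonality, $X_j$ converges in $L_2$ to some $X\ne0$, and $\F^{-1}X$ vanishes outside $E$.

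Pass to a subsequence converging a.e. The integrands of $J$ and $D$ are lower semicontinuous functions of $X(\o)$. Fatou's lemma therefore gives $J(X)<\e/2$ and $D(X)=0$. So, at almost every point, either $X=0$ or $|X|\ge1$. Hence $\mes\{X\ne0\}=J(X)<\e/2$. A non-zero real or imaginary part of $\F^{-1}X$ is the required process. $\Box$

\section{Discussion and future research}\label{sCon}
For a cone, the absence of lines is necessary and sufficient for prediction from a single point degeneracy of some finite order. We close with comments on the scope of this result.
\begin{enumerate}
\item By modulation, the point of degeneracy can be any known frequency, if complex kernels are allowed.
\item The proof of Theorem \ref{T1}(i) uses only that the limit cone of the unobserved set at infinity lies in $E$. So it covers every closed set with a line-free limit cone.
\item The predictors depend on $\kappa$, on the unobserved set and on $q$, but not on the process. Unlike those in \cite{D}, they are not given in closed form, since $G$ comes from a $\bar\partial$-equation. We do not claim that the rate in Proposition \ref{P1} is optimal.
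\item The borderline case $q=q(E)$ is not decided here. It would also be useful to compute $q(E^{(3)})$, and to know whether $N^{-2}q(E^{(N)})$ has a limit.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Al} Aleksandrov, A.B. (1982). The existence of inner functions in the ball. {\em Mat. Sb.} 118, 147--163.
\bibitem{Bo} Boman, J. (1992). A local vanishing theorem for distributions. {\em C. R. Acad. Sci. Paris S\'er. I} 315, 1231--1234.
\bibitem{Br} Brummelhuis, R.G.M. (1989). A microlocal F. and M. Riesz theorem with applications. {\em Rev. Mat. Iberoamericana} 5, 21--36.
\bibitem{dJ} de Jeu, M. (2003). Determinate multidimensional measures, the extended Carleman theorem and quasi-analytic weights. {\em Ann. Probab.} 31, 1205--1227.
\bibitem{D} Dokuchaev, N. (2017). On linear weak predictability with single point spectrum degeneracy. arXiv:1705.02746.
\bibitem{DM} Dym, H., McKean, H.P. (1976). {\em Gaussian Processes, Function Theory, and the Inverse Spectral Problem.} Academic Press.
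\bibitem{HJ} Havin, V., J\"oricke, B. (1994). {\em The Uncertainty Principle in Harmonic Analysis.} Springer.
\bibitem{HL} Helson, H., Lowdenslager, D. (1958). Prediction theory and Fourier series in several variables. {\em Acta Math.} 99, 165--202.
\bibitem{H3} H\"ormander, L. (1973). On the existence of real analytic solutions of partial differential equations with constant coefficients. {\em Invent. Math.} 21, 151--182.
\bibitem{H1} H\"ormander, L. (1990). {\em The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\bibitem{H2} H\"ormander, L. (1990). {\em An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
\bibitem{LR} Lachi\`eze-Rey, R. (2025). Maximal rigidity of random measures and uniqueness pairs: stealthy processes, quasicrystals and periodicity. arXiv:2512.10686.
\bibitem{LL} Lasry, J.-M., Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. {\em Israel J. Math.} 55, 257--266.
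\bibitem{Sh} Shapiro, H.S. (1973). Functions with a spectral gap. {\em Bull. Amer. Math. Soc.} 79, 355--360.
\bibitem{Wo} Wolff, T. (1995). Counterexamples with harmonic gradients in $\R^3$. In: {\em Essays on Fourier Analysis in Honor of Elias M. Stein}, Princeton University Press, 321--384.
\end{thebibliography}
\end{document}
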